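# Can p-Hacking Be Separated from Publication Bias Without Normality? Minimax Rates under Two-Sided Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Pernoud and Xu (2026) assume normally distributed effects to identify the extent of selective publication and the mean that would be published without p-hacking. We determine how far this assumption can be relaxed in their model of two-sided selection. Identification does not need it, but estimation does. Suppose that $N$ published studies share a standard error, that effects have a bounded exponential moment, and that the other parameters lie in fixed ranges. If researchers only manipulate results, the minimax error for both quantities is $N^{-1/2+o(1)}$. If they may redraw an estimate even once, it is $\exp(-\Theta(\log N/\sqrt{\log\log N}))$, which is slower than every power of $N$. With up to $n\ge2$ draws and no manipulation, the constant in the exponent is exactly $\sqrt{\pi/(2(n-1))}$. With three or more draws, and manipulated results that land on the significance threshold, no polynomial sample size can decide whether p-hacking mitigates or exacerbates bias, even among nearly normal literatures.

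## 1 Introduction

A shortage of insignificant results in print has two explanations. Journals may reject such results, or researchers may replace them before submission. To say what p-hacking has done to a literature, one must separate these explanations and recover what journals would have published in its absence.

Cai, Pernoud and Xu (2026), henceforth CPX, provide a model for this purpose. Following Simonsohn (2020), they allow *fast* p-hacking, in which a researcher redraws an estimate, and *slow* p-hacking, in which she pushes a nearly significant estimate across the threshold. They show that p-hacking can either mitigate or exacerbate publication bias. Their Theorems 6 and 7 show that the published record reveals which has happened, provided that true effects are normal given standard errors. They caution that this identification may be weak.

This paper asks how much those theorems can be improved. We work with two-sided selection, the main case of their theory and a special case of their Theorem 7. Our targets are the extent of selective publication $\delta$ and the selection-only counterfactual mean $\Gamma$.

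Theorem 1 shows that both are identified without restricting the shape of the effect distribution. The argument uses the rule of CPX that an unsuccessful researcher reports her lowest p-value.

The main results show that this improvement has an unavoidable cost. They assume a common standard error, a bounded exponential moment for effects, and bounds on $\delta$ and the p-hacking thresholds. Under slow p-hacking alone, both targets can be estimated at nearly the parametric rate (Proposition 1). Under fast p-hacking alone, with up to $n\ge 2$ draws, Theorem 2 shows that the minimax error for each is

$$
N^{-(1+o(1))\sqrt{\frac{\pi}{2(n-1)\log\log N}}}.
$$

Thus one permitted redraw rules out every polynomial rate. Theorem 3 establishes the same rate, up to the constant in the exponent, when both types of p-hacking occur and the thresholds are unknown.

Theorem 4 concerns literatures close to those that CPX consider. Suppose $n\ge3$ and slow p-hacking lands exactly on the significance threshold. Then the lower bound for $\Gamma$ holds next to every nondegenerate normal distribution with positive mean, even if $\delta$ and all thresholds are known. As a consequence, telling mitigation from exacerbation can require a number of studies that is superpolynomial in the inverse size of the effect (Corollary 1).

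Section 2 sets out the model. Section 3 treats identification, Section 4 rates of estimation, and Section 5 the direction of the effect of p-hacking. Section 6 concludes, and Appendix A contains the proofs.

### 1.1 Related Literature

The first related strand concerns identification under selective reporting. Andrews and Kasy (2019) identify selection from replications, or from independence between effects and standard errors. We use neither. Faridani (2024) leaves the effect distribution unrestricted and estimates a counterfactual under simple publication bias at a polynomial rate. Our lower bounds show that no such rate is available for $\delta$ or $\Gamma$ once estimates are redrawn. Mathur (2024) corrects for p-hacking using only nonaffirmative results, in a parametric model. Theorem 1 likewise draws on the unsuccessful studies.

The second strand concerns observational equivalence. Moss and De Bin (2023) observe that p-hacking and publication bias weight latent effects differently, and that their models of the two coincide under a common standard error. This reweighting is the origin of the difficulty studied here. Faridani (2025) gives forms of selective reporting that the distribution of t-statistics cannot reveal at all, and shows that tests for selective reporting have trivial local power. We study an identified model in which p-hacking is visible, and we determine the rate at which its consequences can be learned.

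Our methods have several precedents. Duality between two-point lower bounds and approximation goes back to Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine it with the three-lines theorem. Moment matching is standard (e.g., Cai and Low 2011). Taupin (2001) and Butucea and Comte (2009) relate the smoothness of a functional to its deconvolution rate. The new element is that the rate is set by the complex zeros of the researcher's expected number of draws, and by how many of them the insignificant results can cancel.

## 2 Setting

We use the two-sided model of CPX. Except in Section 3, every study has standard error $\Sigma=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $t>0$ be the critical value.

By Propositions 2, 4 and 5 of CPX, optimal behavior is described by a maximal number of draws $n$ and thresholds

$$0<s\le a_{n-1}\le\dots\le a_1\le t,$$

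none of which depend on the true effect. A study proceeds as follows.

1. **(Initial draw)** The effect is $\Theta\sim\mu$. The researcher draws an estimate from $\mathcal N(\Theta,1)$.
2. **(Fast p-hacking)** After $j<n$ draws, she makes another independent draw if all estimates so far lie in $(-a_j,a_j)$. On stopping, she keeps the estimate $X$ of largest absolute value.
3. **(Slow p-hacking)** If $s<|X|<t$, she reports a manipulated result drawn from a distribution $H(\cdot\mid X)$. Its t-statistic has the sign of $X$ and absolute value in $[t,t_w]$, where $t_w$ is known. Otherwise she reports $(X,1)$.
4. **(Publication)** A report with t-statistic $Z$ is published with probability $1$ if $|Z|\ge t$, and with probability $\lambda=1/\delta$ otherwise.

Slow-only p-hacking is the case $n=1$. Fast-only p-hacking is the case $s=t$.

**Published results.** Define

$$
W_a(b)=\int_{-a}^a\phi(z-b)\,dz,\qquad M(b)=\int_{-t}^t z\,\phi(z-b)\,dz,\qquad p(b)=1+\sum_{j=1}^{n-1}W_{a_j}(b)^j .
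$$

The function $p(b)$ is the expected number of draws when $\Theta=b$. Before division by the publication probability $q\in[\lambda,1]$, published t-statistics have three components:

$$
\begin{aligned}
&\text{unmanipulated, } |z|\ge t: &&\text{density } \textstyle\int\phi(z-b)\,p(b)\,d\mu(b),\\
&\text{insignificant, } |z|\le s: &&\text{density } n\lambda\textstyle\int\phi(z-b)\,W_{|z|}(b)^{n-1}d\mu(b),\\
&\text{manipulated}: &&\text{total mass } \textstyle\int[1-p(1-W_t)-W_s^n]\,d\mu .
\end{aligned}\tag{1}
$$

**Targets.** Let $\Gamma_h$ be the mean published estimate. Without p-hacking it would be

$$
\Gamma=\frac{\int[b-(1-\lambda)M(b)]\,d\mu(b)}{\int[1-(1-\lambda)W_t(b)]\,d\mu(b)} .\tag{2}
$$

These are $\mathbb E(\gamma_h)$ and $\mathbb E(\gamma)$ in CPX. We say that p-hacking *mitigates* publication bias if $\mathbb E\Theta<\Gamma_h<\Gamma$, and *exacerbates* it if $\mathbb E\Theta<\Gamma<\Gamma_h$.

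**Minimax risk.** Fix $B>\max\{3,1/t\}$. Let $\mathcal M_n$ contain all specifications with maximal number of draws $n$, arbitrary $H$, and

$$\int e^{|b|}d\mu(b)\le B,\qquad 1\le\delta\le B,\qquad s\ge 1/B .$$

Let $\mathcal M_n^f\subset\mathcal M_n$ be the fast-only subclass. For a target $\tau$, define

$$\mathcal R_N(\tau;\mathcal M)=\inf_{\hat\tau}\sup_{\mathcal M}\mathbb E|\hat\tau-\tau|,$$

where $\hat\tau$ is any function of $N$ independent published reports. Throughout,

$$\ell_N=\frac{\log N}{\sqrt{\log\log N}} .$$

## 3 Identification Without Normality

In this section only, $(\Theta,\Sigma)$ may have any joint distribution with finite first moments. The thresholds are measured in units of $\Sigma$. They and $n$ are unknown and may depend on $\Sigma$.

**Theorem 1.** *Under two-sided selection, the distribution of published reports identifies the joint distribution of $(\Theta,\Sigma)$ and the parameter $\delta$. Hence it identifies $\mathbb E\Theta$ and the selection-only counterfactual mean.*

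*Proof.* See Appendix A.2. ∎

An insignificant report is the most extreme of $n$ draws, so its density vanishes at zero to order $n-1$. This reveals $n$, and the higher derivatives reveal the effect distribution. However, a finite sample determines few of those derivatives. The next section measures what is lost as a result.

## 4 Rates of Estimation

### 4.1 Benchmark: Slow-Only p-Hacking

**Proposition 1.** *For $\tau\in\{\delta,\Gamma\}$, we have $\mathcal R_N(\tau;\mathcal M_1)=N^{-1/2+o(1)}$.*

*Proof.* See Appendix A.5. ∎

Slow p-hacking corrupts a bounded range of t-statistics. A Gaussian mixture can be continued across that range with little loss.

### 4.2 Fast-Only p-Hacking

**Theorem 2.** *Fix $n\ge2$. For $\tau\in\{\delta,\Gamma\}$,*

$$
\mathcal R_N(\tau;\mathcal M_n^f)=\exp\left\{-\left(\sqrt{\frac{\pi}{2(n-1)}}+o(1)\right)\ell_N\right\}.
$$

*Proof.* See Appendix A.6. ∎

For intuition, note from (1) that significant results are informative about $p\mu$, while insignificant results are informative about $\lambda\mu$. To learn $\lambda$, we need a function $f$ whose integral against $\mu$ is visible in both groups.

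The insignificant results reveal the integrals of $f(b)=e^{-nb^2/2}P(b)$, for polynomials $P$ of degree up to about $\log N/\log\log N$. To obtain the same integral from significant results, we must integrate $f/p$ against $p\mu$. If $f/p$ is analytic within distance $Y$ of the real axis, this can be done with error about $e^{-Y\sqrt{\log N}}$.

When $n=1$, $p$ is constant and there is no obstacle. When $n\ge2$, $p$ has about $2(n-1)Y^2/\pi$ complex zeros within distance $Y$ of the axis, and each one uses up a root of $P$. Equating the two counts gives the rate and its constant. The lower bound shows that no other use of the data does better.

### 4.3 General Model

With both types of p-hacking, the thresholds are unknown, and therefore so is $p$. This changes at most the constant in the exponent.

**Theorem 3.** *Fix $n\ge2$. There are constants $0<c<C$ such that, for $\tau\in\{\delta,\Gamma\}$ and all large $N$,*

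$$e^{-C\ell_N}\le\mathcal R_N(\tau;\mathcal M_n)\le e^{-c\ell_N}.$$

*Proof.* See Appendix A.7. ∎

The lower bound passes to every larger class. In particular, it applies to the model of Theorem 7 of CPX once normality is dropped, since that model includes two-sided selection.

## 5 Mitigation or Exacerbation?

The lower bounds above vary $\delta$ and use effects with exponential tails. With three or more draws, neither feature is needed.

**Theorem 4.** *Fix $n\ge3$, $\delta>1$ and thresholds $0<s<a_{n-1}<\dots<a_1<t$. Suppose manipulated results are reported as $(\pm t,1)$. Let $\mu=\mathcal N(\theta,\sigma^2)$ with $\theta,\sigma>0$. There are a constant $C$ and distributions $\mu_N^+,\mu_N^-$ with mean $\theta$ such that:*

*(a) the likelihood ratios $d\mu_N^\pm/d\mu$ converge uniformly to one;*

*(b) the total variation distance between samples of $N$ published reports under $\mu_N^\pm$ and under $\mu$ tends to zero;*

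*(c) $\pm[\Gamma(\mu_N^\pm)-\Gamma(\mu)]\ge e^{-C\ell_N}$ for large $N$, while $\Gamma_h(\mu_N^\pm)-\Gamma_h(\mu)=o(N^{-1/2})$.*

*Proof.* See Appendix A.8. ∎

Thus a departure from normality that no specification test can detect moves the counterfactual by $N^{-o(1)}$, far more than a parametric standard error.

**Corollary 1.** *For every $n\ge3$, there are p-hacking costs in the model of CPX, a value of $\delta$, and a normal $\mu$ to which Theorem 4 applies and for which the following holds. For large $N$, p-hacking mitigates bias under $\mu_N^+$ and exacerbates it under $\mu_N^-$. In both cases $|\Gamma-\Gamma_h|\ge\frac12e^{-C\ell_N}$. The error probabilities of any test between the two sum to at least $1-o(1)$.*

*Proof.* See Appendix A.9. ∎

Inverting $\ell_N$ gives a bound on sample size. In this setting, a procedure that reliably finds the direction whenever $|\Gamma-\Gamma_h|\ge\epsilon$ needs at least $(1/\epsilon)^{c\sqrt{\log\log(1/\epsilon)}}$ studies, for some $c>0$ and all small $\epsilon$.

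## 6 Conclusion

Under two-sided selection, the counterfactual of CPX is identified without normality. Whether it can be estimated at a polynomial rate over our classes depends only on whether researchers redraw estimates. Slow p-hacking leaves the parametric exponent intact, while one redraw reduces it to zero.

Two limits should be kept in mind. First, the results are asymptotic and $\log\log N$ grows very slowly, so they do not give error bounds for a few hundred studies. Second, the main empirical specifications of CPX use one-sided selection. There the unsuccessful reports fill a half-line, and our lower bounds do not apply. The minimax rate in that case remains open.

## Appendix A. Proofs of Main Results

### A.1 Preliminaries

Write $b=x+iy$ for complex arguments. Let

$$G(b)=e^{-b^2/2},\qquad E_a(b)=\int_{-a}^ae^{zb}\phi(z)\,dz,$$

so that $W_a=GE_a$. Then

$$|W_a(b)|\le e^{y^2/2}\min\{1,e^{-x^2/2+t|x|}\},\qquad |p(b)|\le ne^{(n-1)y^2/2},\tag{3}$$

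and $1\le p\le n$ on $\mathbb R$. The function $E_a$ is even. Integration by parts gives

$$E_a(b)=(1+o(1))\,\phi(a)e^{ab}/b\tag{4}$$

as $b\to\infty$ along any ray from the origin in $\{x>0\}$.

Let $K=\log N/\log\log N$, so that $K^K=N^{1+o(1)}$ and $e^{O(K)}=N^{o(1)}$. The symbol $Y$ denotes a quantity of order $\sqrt K$. Hence $Y\sqrt{\log N}$ is of order $\ell_N$, and $Y^2=o(\ell_N)$. Implied constants may depend on $n,t,t_w,B$ and on other fixed parameters, but not on $N$.

For a polynomial $P$, let $\|P\|=\max_{|b|\le Y}|P(b)|$. Call an entire function $f$ *tame* if it is real on $\mathbb R$ and

$$|f(b)|\le\exp\{O(Y^2+y^2)-x^2/4\}.$$

The functions $W_t$, $M$, $p-1$ and $b(p-1)$ are tame. So is $G^nP$ when $P$ is real, has degree $k=O(Y^2)$, and satisfies $\|P\|\le e^{O(Y^2)}$. Indeed,

$$|P(b)|\le\|P\|\max\{1,|b|/Y\}^k\le\|P\|e^{|b|^2/4+k^2/Y^2}.$$

We will use Hermite's formula. If a polynomial $\Pi$ has $k$ roots, all inside a contour, then the polynomial of degree less than $k$ that interpolates an entire function $g$ at those roots, with multiplicity, is

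$$P(b)=\frac1{2\pi i}\oint g(\zeta)\,\frac{\Pi(\zeta)-\Pi(b)}{\Pi(\zeta)(\zeta-b)}\,d\zeta .\tag{5}$$

**Lemma 1.** *Let $n\ge2$ and $Y\to\infty$.*

*(a) Uniformly in the thresholds, $|p|\ge\frac12$ on $\{|y|\le Y,\ |x|\ge2Y\}$, and $p$ has $O(Y^2)$ zeros in $\{|y|\le Y\}$.*

*(b) For fixed thresholds, $Y^{-2}\log|p(Yb)|\to(n-1)v(b)$ in $L^1_{\rm loc}(\mathbb C)$, where $v(b)=(y^2-x^2)_+/2$. The number of zeros in $\{|y|\le Y\}$ is $(2(n-1)/\pi+o(1))Y^2$.*

*Proof.* Part (a) follows from (3), $p(0)\ge1$ and Jensen's formula.

For (b), (4) gives $Y^{-2}\log|W_a(Yb)|\to(y^2-x^2)/2$ when $x\ne0$. The last term of $p$ therefore dominates if $|y|>|x|>0$, and the first dominates if $|y|<|x|$. This proves convergence almost everywhere.

A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (Hörmander 1990, Theorem 4.1.9). By (3), this upgrades the convergence to $L^1_{\rm loc}$.

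Taking Laplacians, $Y^{-2}$ times the counting measure of the rescaled zeros converges weakly to $(n-1)/(2\pi)$ times the Laplacian of $v$. That Laplacian is $|b|$ times arc length on the diagonals $|x|=|y|$. Each of the four rays has mass $\int_0^{\sqrt2}r\,dr=1$ in $\{|y|\le1\}$. Together with (a), this gives the count. ∎

Finally, we rewrite the insignificant component of (1). For a finite signed measure $\chi$, let

$$F_\chi(u)=\int e^{ub}G(b)^nd\chi(b)=\sum_{j\ge0}F_ju^j .$$

The insignificant density is $J_{\lambda\mu}$, where

$$J_\chi(z)=n\phi(z)\int_{[-|z|,|z|]^{n-1}}F_\chi\Big(z+\sum_ix_i\Big)\prod_i\phi(x_i)\,dx .\tag{6}$$

For $z>0$, substitute $x_i=zw_i$. Then $J_\chi$ agrees with an entire function bounded by $Ce^{C|z|^2}$ times the total variation of $\chi$. Its Taylor series starts at order $n-1$, and the coefficient of $z^{n-1+i}$ is

$$\frac n{(2\pi)^{n/2}}\sum_{j+2l=i}F_j\frac{(-1/2)^l}{l!}\int_{[-1,1]^{n-1}}\Big(1+\sum w\Big)^j(1+|w|^2)^l\,dw .\tag{7}$$

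This is a triangular system in the $F_j$. Up to the leading constant, its diagonal entries are $\alpha_j=\int(1+\sum w)^jdw$. We have $\alpha_j\ge1$, because the odd moments of $\sum w$ vanish. We also have $\int|1+\sum w|^jdw\le C\alpha_j$. This is immediate for $n\le2$. For $n\ge3$, the range of $1+\sum w$ is $[2-n,n]$, so the negative part is negligible as $j\to\infty$.

### A.2 Proof of Theorem 1

Insignificant reports are unmanipulated, so they carry their true standard errors. Condition on $\Sigma$, and let $\mu$ be the conditional law of $\Theta/\Sigma$. The conditional density of an insignificant t-statistic is proportional to $J_\mu$ on $[-s,s]$.

Its support gives $s$. Since $F_\mu(0)>0$, its order of vanishing at zero gives $n$. By (7), it then determines $F_\mu$ up to scale. Uniqueness of Laplace transforms gives $G^n\mu$ up to scale, and hence the probability measure $\mu$.

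The probability of an insignificant report given $\Sigma$ is $\iota(\Sigma)=\int W_s^nd\mu\in(0,1)$, which is now known. Reweighting the published insignificant reports by $1/\iota(\Sigma)$ recovers the law of $\Sigma$, and so $\bar\iota=\mathbb E\iota(\Sigma)$. The insignificant share of publications is $\lambda\bar\iota/(1-\bar\iota+\lambda\bar\iota)$, which determines $\lambda$. ∎

### A.3 Lemmas for the Upper Bounds

Let $\varepsilon=N^{-1/2}\log N$. Choose a specification in the class whose law of published t-statistics is within $\varepsilon/2$ of the empirical law in Kolmogorov distance, or any specification if there is none. Report its $\delta$ and $\Gamma$. Searching over a countable dense subclass makes this choice measurable.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law is within $\varepsilon/3$ of the true law with probability $1-o(1/N)$. Both targets are bounded on $\mathcal M_n$. It therefore suffices to bound the difference in targets between any two specifications whose laws are within $\varepsilon$.

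Fix two such specifications, and mark the second with primes. Put

$$m=\mu/q,\qquad \nu=pm,\qquad \chi=\lambda m-\lambda'm',\qquad \Delta=\lambda p'-\lambda'p .$$

Formula (2) holds with $m$ in place of $\mu$, and its denominator is then at least $1/B$. Write $\omega$ for any bound of the form $\exp\{-(1-o(1))Y\sqrt{\log N}\}$. Such a bound absorbs factors $e^{O(Y^2)}$ and additive terms $N^{-c}$.

**Lemma 2.** *(a) The integrals of $1$, $b$, $M$ and $W_a$ (for $a\le t$) against $\nu-\nu'$ are at most $N^{-1/2+o(1)}$ in absolute value.*

*(b) If $S$ is analytic and $|S(b)|\le e^{O(Y^2)-x^2/4}$ on $\{|y|\le Y\}$, then $|\int S\,d(\nu-\nu')|\le\omega$.*

*Proof.* The function $U(z)=\int\Phi(b-z)\,d(\nu-\nu')(b)$ is entire, and is bounded by a constant $C_r$ on $|z|\le r$. By (1), $|U|\le\varepsilon$ on $(t_w,\infty)$, and $|U-U(-\infty)|\le\varepsilon$ on $(-\infty,-t_w)$.

Apply the two-constants theorem in the disc $|z|<r$ slit along $[t_w,r)$. Seen from $[-t_w-1,t_w]$, the circle has harmonic measure $O(r^{-1/2})$. Hence $|U|\le C_r\varepsilon^{1-O(r^{-1/2})}$ on that interval. Since $r$ is arbitrary, $\sup_{\mathbb R}|U|\le N^{-1/2+o(1)}$.

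The function $U_0=U-U(-\infty)\mathbf 1_{z<0}$ is also $O(e^{-|z|})$, by the moment bound. Thus $\int|U_0|\le N^{-1/2+o(1)}$. Since $(\nu-\nu')*\phi=-dU/dz$, integration by parts gives (a). It also gives, for the Fourier transforms,

$$|\hat\nu(\xi)-\hat\nu'(\xi)|\le N^{-1/2+o(1)}(1+|\xi|)e^{\xi^2/2}.$$

For (b), shifting the contour gives $|\hat S(\xi)|\le e^{O(Y^2)-Y|\xi|}$. In Parseval's formula, use the last display for $|\xi|\le(1-\eta)\sqrt{\log N}$, and use $|\hat\nu-\hat\nu'|\le2nB$ elsewhere. Since $\eta>0$ is arbitrary, (b) follows. ∎

**Lemma 3.** *Fix $\eta\in(0,1)$. If $\deg P\le(1-\eta)K$, then $|\int G^nP\,d\chi|\le N^{-\eta/2+o(1)}\|P\|$.*

*Proof.* On $[0,1/B]$, the function $\int_0^zJ_\chi$ is at most $2\varepsilon$ in absolute value. By Cauchy's estimate, its $j$th Taylor coefficient is at most $C^jj^{-j/2}$. Its Taylor polynomial of degree $\lceil K\rceil$ is therefore at most $N^{-1/2+o(1)}$ on $[0,1/B]$.

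The coefficients of a polynomial of degree $\lceil K\rceil$ are at most $e^{O(K)}$ times its maximum on a fixed interval. So (7) is at most $N^{-1/2+o(1)}$ in absolute value for all $i\le(1-\eta)K$. The bounds on $\alpha_j$, together with $1+|w|^2\le n$, yield

$$\alpha_i|F_i|\le N^{-1/2+o(1)}+Ce^{n/2}\max_{j<i}\alpha_j|F_j| .$$

By induction, $|F_i|\le e^{O(K)}N^{-1/2+o(1)}$.

Now $\int b^iG^nd\chi=i!F_i$, and the $i$th coefficient of $P$ is at most $\|P\|Y^{-i}$. The claim follows from $i!Y^{-i}\le(K/Y)^i\le N^{(1-\eta)/2+o(1)}$. ∎

**Lemma 4.** *Let $n\ge2$ and fix $\eta\in(0,\frac14]$. Let $\tilde p=p$ if $p=p'$, and $\tilde p=pp'$ otherwise. Let $\Pi(b)=\prod_j[(b-b_j)/Y]$, where the $b_j$ are the zeros of $\tilde p$ in $\{|y|\le(1+\eta)Y\}$, with multiplicity. Then:*

*(a) $\|\Pi\|\le e^{O(Y^2)}$, and $\Pi\ge e^{-O(Y^2)}$ on $\mathbb R$.*

*(b) If $f$ is tame and $f/\Pi$ is entire, then $\big|\int f\,d\chi-\int(f\Delta/p')\,dm\big|\le\omega$.*

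*(c) Every tame $T$ equals $G^nP+f$, where $f$ is as in (b), $P$ is real, $\deg P<\deg\Pi$ and $\|P\|\le e^{O(Y^2)}$.*

*Proof.* By Lemma 1(a), there are $O(Y^2)$ roots, all in $|b|\le3Y$. Thus $|\Pi|\le e^{O(Y^2)}$ for $|b|\le5Y$, and $|\Pi|\ge1$ for $|b|\ge4Y$. By the maximum principle, $|\tilde p/\Pi|\le e^{O(Y^2)}$ on $|b|\le5Y$. The roots form non-real conjugate pairs, so $\Pi>0$ on $\mathbb R$. Since $\tilde p\ge1$ there, (a) follows.

For (b), the maximum principle also gives $|f/\Pi|\le e^{O(Y^2)}$ on $|b|\le5Y$. The function $\tilde p/\Pi$ has no zero in $\{|x|<4Y,\ |y|<(1+\eta)Y\}$, and it is at least $e^{-O(Y^2)}$ at the origin. Apply Harnack's inequality to the positive harmonic function $CY^2-\log|\tilde p/\Pi|$. This gives $|\tilde p/\Pi|\ge e^{-O(Y^2)}$ on $\{|x|\le3Y,\ |y|\le Y\}$. On the rest of the strip, $|\tilde p|\ge\frac14$.

Hence $f/\tilde p$, and by (3) also $f/p'$, satisfies the hypothesis of Lemma 2(b). It follows that $\int f\,dm'=\int(f/p')\,d\nu'$ is within $\omega$ of $\int(fp/p')\,dm$. This proves (b).

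For (c), let $P$ interpolate $TG^{-n}$ at the $b_j$, and bound it using (5) on $|\zeta|=5Y$. ∎

### A.4 Lemmas for the Lower Bounds

The next lemma produces perturbations of $\mu$ that the unmanipulated significant results cannot detect.

**Lemma 5.** *Fix $A>0$. For each $N$, let $\mathcal V$ be a finite-dimensional real normed space of entire functions that are real on $\mathbb R$. Suppose that, uniformly over $f\in\mathcal V$ of norm one:*

*(i) $|f(b)|\le e^{O(Y^2+y^2)}$;*

*(ii) for every entire $R$, the maximum of $|f-pR|$ on $\{|x|\le3Y,\ |y|\le Y\}$ is at least $e^{-O(Y^2)}$.*

*Let $\Lambda$ be a linear functional on $\mathcal V$ of norm at most $e^{O(Y^2)}$. Then there are*

$$\rho=\exp\{-(\sqrt{1+A}+o(1))Y\sqrt{\log N}\}$$

*and a real function $h$ on $\mathbb R$ such that*

$$|h|\le e^{-Y^2}G^A,\qquad\int fh=\rho\Lambda(f)\ \text{ for } f\in\mathcal V,\qquad\int\frac{((ph)*\phi)^2}{G^A*\phi}=o(1/N).$$

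*Proof.* Let $w=G^A*\phi$, which is proportional to $G^{A/(1+A)}$. On $L^1(G^Adb)$, define the seminorm

$$\mathsf n(f)=\inf_{g\in L^2(w)}\Big\{\int|f-p\cdot(g*\phi)|\,G^A+N^{-1/2}\|g\|_{L^2(w)}\Big\}.$$

**Step 1: A lower bound on the seminorm.** Let $f\in\mathcal V$ have norm one, and suppose some $g$ makes the bracket equal to $\beta\le1$. Put $R=g*\phi$ and $\psi=f-pR$. By Cauchy–Schwarz, $R$ is entire and

$$|R(b)|\le C\sqrt N\,e^{y^2/2+Ax^2/4}.$$

For $F\in\{R,\psi\}$, let $I_F(y)=\int|(FG^A)(x+iy)|\,dx$. By the three-lines theorem for integral means, $\log I_F$ is convex.

Since $p\ge1$ on $\mathbb R$, we have $I_R(0)\le e^{O(Y^2)}$. We also have $I_R(y)\le CN$ at $|y|=\sqrt{\log N/(1+A)}$. With $\Omega=\sqrt{(1+A)\log N}$, convexity gives $I_R(y)\le e^{\Omega|y|+O(Y^2)}$ between these heights.

Fix $L>2$. By (i) and (3), $I_\psi(\pm LY)\le e^{\Omega LY+O(Y^2)}$, while $I_\psi(0)\le\beta$. Convexity now gives

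$$I_\psi(y)\le\beta^{1-2/L}e^{\Omega(Y+1)+O(Y^2)}\qquad\text{for }|y|\le Y+1 .$$

Averaging $\psi G^A$ over unit discs shows that $|\psi|$ obeys a bound of the same form on the rectangle in (ii). Thus (ii) forces $\beta^{1-2/L}\ge e^{-(1+o(1))\Omega Y}$. Since $L$ is arbitrary, $\mathsf n(f)\ge e^{-(1+o(1))\Omega Y}$.

**Step 2: Duality.** By Step 1, there is $\rho_0=e^{-(1+o(1))\Omega Y}$ such that $|\rho_0\Lambda|\le\mathsf n$ on $\mathcal V$. By the Hahn–Banach theorem, $\rho_0\Lambda$ extends to $L^1(G^Adb)$ with the same bound.

The seminorm is at most the $L^1$ norm. So the extension is integration against a function $h_0$ with $|h_0|\le G^A$. Testing it on $p\cdot(g*\phi)$ gives

$$\Big|\int g\cdot((ph_0)*\phi)\Big|\le N^{-1/2}\|g\|_{L^2(w)}\quad\text{for all } g .$$

Hence $\int((ph_0)*\phi)^2/w\le1/N$. Take $h=e^{-Y^2}h_0$ and $\rho=e^{-Y^2}\rho_0$. ∎

Below, we identify functions with the measures having those densities. We allow $\mu$ to be any positive measure with mass tending to one, since rescaling $\mu$ affects neither the published law nor (2).

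**Lemma 6.** *Let $\mu\ge cG^A$ for a fixed $c>0$, let $h$ be as in Lemma 5, and let $\lambda,\lambda'\in[c,1]$. Suppose that $\chi=\lambda'(\mu+h)-\lambda\mu$ annihilates $b^jG^n$ for all $j<k$, where $k\ge(1+\eta)K$ and $\eta>0$ is fixed. Then the first two components of (1) under $(\mu+h,\lambda')$ have chi-square divergence $o(1/N)$ from those under $(\mu,\lambda)$. The same holds if $\chi$ satisfies this condition after removal of an atom of mass at most one at $\pm(\log N)^{2/3}$.*

*Proof.* For the significant component, use Lemma 5 and $(p\mu)*\phi\ge c\,G^A*\phi$.

For the insignificant component, Taylor's theorem gives, for $|u|\le nt$,

$$|F_\chi(u)|\le C\sup_{b\in\mathbb R}\frac{(nt|b|)^ke^{nt|b|}G(b)^n}{k!}\le C^kk^{-k/2}=o(N^{-1/2}).$$

The possible atom adds only $o(1/N)$. Meanwhile, $F_{\lambda\mu}$ is bounded below on $[-nt,nt]$. By (6), the ratio of the two densities is uniformly $1+o(N^{-1/2})$. ∎

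If all three components have divergence $o(1/N)$, then the normalized laws have squared Hellinger distance $o(1/N)$. Samples of size $N$ then have total variation distance $o(1)$, and we call the two specifications *indistinguishable*. By Le Cam's two-point bound, the minimax risk is then at least $\frac12-o(1)$ times the difference in targets.

### A.5 Proof of Proposition 1

Here $\nu=m$, so Lemma 2(a) controls every integral in (2). The published probability of $|Z|\le1/B$ is $\lambda\int W_{1/B}\,dm$, and this integral is bounded below on $\mathcal M_1$. Hence $|\lambda-\lambda'|\le N^{-1/2+o(1)}$, and the upper bounds follow.

For the lower bounds, take $s=t$ and $\Theta=1$ almost surely, and vary $\lambda$ by $cN^{-1/2}$ around $\frac12$. The chi-square divergence is $O(c^2/N)$. By (2), $\Gamma$ is a fractional linear function of $\lambda$. It is nonconstant, since $\Gamma=1$ at $\lambda=1$ and $\Gamma>1$ for $\lambda<1$ (CPX, Proposition 1). Its derivative is therefore nonzero. For small $c$, Le Cam's bound gives risk of order at least $N^{-1/2}$ for both targets. ∎

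### A.6 Proof of Theorem 2

Let $Y_*^2=\pi K/(2(n-1))$, so that

$$Y_*\sqrt{\log N}=\sqrt{\frac{\pi}{2(n-1)}}\;\ell_N .$$

By Lemma 1(b), $p$ has $(r^2+o(1))K$ zeros in $\{|y|\le rY_*\}$, for each fixed $r>0$. Fix $\eta\in(0,\frac14]$.

**Part 1: Upper bounds.** Take $Y=(1-2\eta)Y_*$. Here $p=p'$, so $\Delta/p'=\lambda-\lambda'$. The polynomial $\Pi$ of Lemma 4 has degree at most $(1-\eta)K$ for large $N$.

Apply Lemmas 3 and 4(b) to $f=G^n\Pi$. This gives $|\lambda-\lambda'|\int G^n\Pi\,dm\le\omega$. By Lemma 4(a), $|\lambda-\lambda'|\le\omega$.

Next let $T\in\{W_t,M,p-1,b(p-1)\}$. Lemmas 3, 4(b) and 4(c) give $|\int T\,d\chi|\le\omega$, and so $|\int T\,d(m-m')|\le\omega$. For $i\in\{0,1\}$, we also have

$$\int b^idm=\int b^id\nu-\int b^i(p-1)\,dm .\tag{8}$$

With Lemma 2(a), this controls every integral in (2). Thus $|\Gamma-\Gamma'|\le\omega$. Letting $\eta\to0$ gives both upper bounds.

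**Part 2: Lower bound for $\delta$.** Let $\lambda=\frac12$, and let $\mu$ have density $e^{-2|b|}$. Fix any $A>0$. Then $\mu\ge cG^A$ for some $c>0$, and $\int e^{|b|}d\mu=2$.

Let $k$ be the smallest odd integer above $(1+\eta)K$, and let $Y=(1+\eta)^2Y_*$. Take

$$\mathcal V=\{G^nP: P\text{ real},\ \deg P<k\},$$

with norm $\|P\|$. Its unit vectors are tame, so condition (i) of Lemma 5 holds.

For (ii), choose $k$ zeros of $p$, counted with multiplicity, in $\{|y|\le Y/(1+\eta)\}$. They lie at distance at least $\eta Y/2$ from the boundary of the rectangle. For any entire $R$, the polynomial $P$ interpolates $(G^nP-pR)G^{-n}$ at these points. Formula (5) on that boundary gives

$$\|P\|\le e^{O(Y^2)}\max|G^nP-pR|,$$

which is (ii).

Apply Lemma 5 with $\Lambda(f)=\int f\,d\mu$, and set $\lambda'=\lambda/(1+\rho)$. Then

$$\lambda'(\mu+h)-\lambda\mu=\lambda'(h-\rho\mu)$$

annihilates $\mathcal V$. There are no manipulated reports, so by Lemma 6 the specifications $(\mu,\lambda)$ and $(\mu+h,\lambda')$ are indistinguishable. After normalization, both lie in $\mathcal M_n^f$ for large $N$. Their values of $\delta$ differ by $2\rho$.

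**Part 3: Lower bound for $\Gamma$.** We construct a second baseline for which the same $h$ works, and show that $\Gamma$ must move at one of the two baselines. Let $\kappa=2(n+A)$, and define

$$\zeta_0=c_N\,G^{-n}\frac{d^k}{db^k}G^\kappa .$$

Cauchy's estimate on circles of radius $\sqrt k$ bounds the derivative by $k^{k/2}e^{O(k)}G^{\kappa/2}$ on $\mathbb R$. We can therefore choose $c_N=k^{-k/2}e^{-O(k)}$ so that $|\zeta_0|\le e^{-Y^2}G^A$. Integration by parts shows that $\zeta_0$ annihilates $\mathcal V$.

With $\xi\sim\mathcal N(0,n-1)$, we have $M(b)G(b)^{-n}=\int_{-t}^tz\phi(z)\,\mathbb Ee^{(z+\xi)b}\,dz$. Integrating by parts $k$ times gives

$$-\int M\zeta_0=c_N\sqrt{2\pi/\kappa}\int_{-t}^tz\phi(z)\,\mathbb E\big[(z+\xi)^ke^{(z+\xi)^2/(2\kappa)}\big]dz .$$

Expand the exponential. Only odd powers of $z+\xi$ occur, and $z\,\mathbb E(z+\xi)^j\ge0$ for odd $j$. The first term satisfies

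$$z\,\mathbb E(z+\xi)^k\ge kz^2\,\mathbb E\xi^{k-1}\ge z^2\sqrt{k!}.$$

Hence $|\int M\zeta_0|\ge e^{-O(k)}$.

Let $T_\lambda=b-(1-\lambda)M$. Add to $\zeta_0$ a nonnegative atom at one of the points $\pm(\log N)^{2/3}$, so that the resulting measure $\zeta$ satisfies $\int T_\lambda\,d\zeta=0$. The required mass is $O(e^{-Y^2})$. It changes the exponential moment by $o(1)$ and the integral of $M$ by $o(1/N)$.

By Lemma 6, $(\mu+\zeta,\lambda)$ and $(\mu+\zeta+h,\lambda')$ are a second indistinguishable pair in $\mathcal M_n^f$. Since $\mu$ is symmetric and $T_\lambda$ is odd, $\Gamma=0$ at both $(\mu,\lambda)$ and $(\mu+\zeta,\lambda)$. At their two alternatives, the numerators in (2) differ by

$$\int T_{\lambda'}\,d\zeta=(\lambda'-\lambda)\int M\,d\zeta .$$

This is at least $\rho e^{-O(k)}$ in absolute value, and the denominators are at most $2$. So one of the two alternatives has $|\Gamma|\ge\rho e^{-O(k)}$.

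Both risks are thus at least $\exp\{-((1+\eta)^2\sqrt{1+A}+o(1))Y_*\sqrt{\log N}\}$. Letting $\eta,A\to0$ completes the proof. ∎

### A.7 Proof of Theorem 3

The lower bound follows from Theorem 2.

For the upper bound, we use a theorem of Khovanskii (1991). Suppose $f_1,\dots,f_r$ are real analytic on $\mathbb R$, and the derivative of each $f_i$ is a polynomial in $b,f_1,\dots,f_i$. Then a polynomial in $b,f_1,\dots,f_r$ either vanishes identically or has a number of real zeros bounded in terms of $r$ and the degrees alone.

Apply this to the functions $\phi(\pm a-b)$ and $\Phi(\pm a-b)$, where $a$ ranges over the fast thresholds of both specifications. Unless $\Delta\equiv0$, it has at most $d$ real zeros, where $d$ depends only on $n$. We may take $d\ge2n+1$.

Use Lemma 4 with $\eta=\frac14$ and $Y=c\sqrt K$. Choose $c$ small enough that $\deg\Pi+d\le K/2$ for large $N$.

**Step 1: $\Delta$ is small.** Suppose $\Delta\not\equiv0$, and let $r_i$ be the points where it changes sign. Put

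$$\Xi(b)=\pm\prod_i\frac{b-r_i}{1+|r_i|},$$

with the sign chosen so that $\Xi\Delta\ge0$. Lemmas 3 and 4, applied to $f=G^n\Pi\Xi$, give $\int G^n|\Xi\Delta|\,dm\le\omega$.

Since $\Delta$ is uniformly bounded and Lipschitz,

$$\frac{|b-r_i|}{1+|r_i|}\ge\frac{\min\{1,|b-r_i|\}}{2+|b|}\ge\frac{|\Delta(b)|}{C(2+|b|)} .$$

Therefore $\int G^{n+1}|\Delta|^{d+1}dm\le\omega$. By Hölder's inequality,

$$\int G^{1/2}|\Delta|\,dm\le\omega_1:=e^{-c_1\ell_N}\tag{9}$$

for some $c_1>0$. This also holds when $\Delta\equiv0$. By (9) and Lemmas 3, 4(b) and 4(c), after decreasing $c_1$,

$$\Big|\int T\,d\chi\Big|\le\omega_1\qquad\text{for }T\in\{W_t,\ M,\ p'-1,\ b(p'-1)\}.\tag{10}$$

**Step 2: $\lambda-\lambda'$ is small.** The published shares of insignificant and significant reports are

$$\lambda\int W_s^ndm\qquad\text{and}\qquad\nu(\mathbb R)-\int(p-1+W_s^n)\,dm .$$

Each agrees across the two specifications within $2\varepsilon$. Combining this with Lemma 2(a) and (10) gives $|\int I\,dm|\le C\omega_1$, where

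$$I=\lambda(p'-1+W_s^n)-\lambda'(p-1+W_s^n)=\Delta-(\lambda-\lambda')(1-W_s^n).$$

Define $r>0$ by $G(r)=\omega_1$. Since $|I|\le CG^{1/2}$, the region $|b|>r$ contributes at most $C\sqrt{\omega_1}$ to the integral. By (9), $\int_{|b|\le r}|\Delta|\,dm\le\sqrt{\omega_1}$. Hence

$$|\lambda-\lambda'|\int_{|b|\le r}(1-W_s^n)\,dm\le C\sqrt{\omega_1}.$$

The integral is bounded below, because $1-W_s^n\ge1-W_t(0)>0$ and $r\to\infty$. Thus $|\lambda-\lambda'|\le C\sqrt{\omega_1}$.

**Step 3: $\Gamma-\Gamma'$ is small.** On $|b|\le r$, use $\lambda|p-p'|\le|\Delta|+n|\lambda-\lambda'|$. On $|b|>r$, use $(1+|b|)|p-p'|\le CG^{1/2}$. Together these give

$$\int(1+|b|)|p-p'|\,dm\le Cr\sqrt{\omega_1}.$$

Now (8), (10), Step 2 and Lemma 2(a) show that the integrals in (2) agree within $Cr\sqrt{\omega_1}$. Since $r=O(\sqrt{\ell_N})$, the theorem follows. ∎

### A.8 Proof of Theorem 4

Fix $A>1/\sigma^2$, so that $\mu\ge cG^A$. Let $k=\lceil2K\rceil$ and $Y=C_1\sqrt k$, where the constant $C_1$ is chosen below. Let $\mathcal V$ consist of the functions

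$$f=c_0+c_1W_t+G^nP,\qquad\deg P<k,$$

with real coefficients. The representation is unique, because the three terms decay at different rates on $\mathbb R$. Put $\bar c=\max\{|c_0|,|c_1|\}$, and use the norm $\max\{\bar c,\|P\|\}$. Condition (i) of Lemma 5 holds as before.

To prove (ii), suppose that $f$ has norm one and that $\psi=f-pR$ satisfies $|\psi|\le e^{-2Y^2}$ on $|b|\le Y$. Steps 1 to 3 derive a contradiction for large $N$.

**Step 1: Division by $p$.** Write $E_j$ for $E_{a_j}$, so that $p=1+GE_1+G^2E_2^2+\cdots$. Let

$$U=c_0+G(c_1E_t-c_0E_1).$$

Expanding in powers of $G$ gives $f-pU=G^2D$, where

$$D=G^{n-2}P+\sum_{j=0}^{n-2}G^jD_j,\qquad D_0=c_0(E_1^2-E_2^2)-c_1E_1E_t .$$

Each $D_j$ is linear in $(c_0,c_1)$ and polynomial in the functions $E_a$. Hence $|D_j|\le\bar ce^{O(Y)}$ on $|b|\le Y$.

**Step 2: $D$ is small near the origin.** The entire function $S=(R-U)/G^2$ satisfies $pS=D-\psi G^{-2}$. On $|b|\le Y$ we have $|\psi G^{-2}|\le e^{-Y^2}$, and therefore

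$$\log|S(b)|\le(n-2)v(b)-\log|p(b)|+O(Y).$$

Average this over a disc of radius $Y/2$ centered at a point $b_0$ with $|b_0|\le Y/4$. Such a disc contains $\{|b|\le Y/4\}$. By subharmonicity and Lemma 1(b),

$$Y^{-2}\log|S(b_0)|\le-\frac4\pi\int_{|b|\le1/4}v\,dx\,dy+o(1).$$

The right side tends to a negative constant. By (3), there is then $r\in(0,\frac14)$, depending only on $n$, such that $|D|\le e^{-r^2Y^2}$ on $|b|\le rY$.

**Step 3: The contradiction.** Put $\gamma=r^2Y^2/32$, and choose $C_1$ so that $(3/r)^k\le e^\gamma$.

On the segment $[-irY,irY]$ we have $|G|\ge1$. Hence $|P|\le e^{-32\gamma}+\bar ce^{O(Y)}$ there. Bernstein's inequality for the growth of a polynomial off an interval gives

$$\|P\|\le e^\gamma\big(e^{-32\gamma}+\bar ce^{O(Y)}\big).$$

Since $f$ has norm one, it follows that $\bar c\ge e^{-2\gamma}$.

On the real interval $[rY/2,rY]$ we have $G\le e^{-4\gamma}$. Since $n\ge3$, every term of $D$ other than $D_0$ contains a factor $G$. So on this interval

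$$|D_0|\le e^{-4\gamma+O(Y)}\le\bar ce^{-\gamma}.$$

By (4), $E_1E_t\ge1$ there, and

$$\varphi(b):=\frac{E_1^2-E_2^2}{E_1E_t}=(1+o(1))\frac{\phi(a_1)}{\phi(t)}e^{-(t-a_1)b}.$$

Thus $|c_0\varphi-c_1|\le\bar ce^{-\gamma}$ at both endpoints, while the two values of $\varphi$ differ by at least $e^{-O(Y)}$. Solving for $c_0$ and $c_1$ gives $\bar c\le\bar ce^{-\gamma+O(Y)}$. This is impossible for large $N$, which proves (ii).

**Step 4: The two literatures.** Apply Lemma 5 with $\Lambda(f)=c_1$. The space $\mathcal V$, the functional $\Lambda$ and the function $p$ are invariant under $b\mapsto-b$. We may therefore replace $h$ by its even part. Then

$$\int h=0,\qquad\int W_th=\rho,\qquad\int b^jG^nh=0\quad(j<k).$$

For large $N$, the measures $\mu_N^\pm=\mu\pm h$ are probability distributions with mean $\theta$. The bound on $|h|$ gives (a).

Lemma 6 handles the first two components of (1). In particular, their masses change by $o(N^{-1/2})$. Since $\int h=0$, the total manipulated mass also changes by $o(N^{-1/2})$. Because $h$ is even, this change is split equally between the atoms at $t$ and $-t$. Both atoms have fixed positive mass under $\mu$. So the third component also has divergence $o(1/N)$, which proves (b).

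The numerators of $\Gamma$ and $\Gamma_h$ are integrals of odd functions, so $h$ leaves them unchanged. The numerator of $\Gamma$ is positive because $\theta>0$. Its denominator changes by $\mp(1-\lambda)\rho$, while the denominator $q$ of $\Gamma_h$ changes by $o(N^{-1/2})$. Since $\rho=e^{-O(\ell_N)}$, (c) follows. ∎

### A.9 Proof of Corollary 1

By Theorem 4, it suffices to find costs, a value of $\delta$, and a normal $\mu$ such that $\Gamma=\Gamma_h>\theta>0$. We use the notation of CPX: $V$ is the reward for publication, $\kappa_fc_j$ is the cost of draw $j$, and $\kappa_s$ scales the cost of manipulation.

Take a quadratic manipulation cost, with $\kappa_s$ large enough that manipulating a zero estimate costs more than $V$ (their Assumption 1). Choose draw costs with

$$\kappa_fc_n<\tfrac12V(1-W_t(0)),\qquad\kappa_fc_{n+1}>V .$$

Then the maximal number of draws is $n$, for all $\delta\ge2$ and all larger $\kappa_s$. By their Proposition 5, the thresholds are strictly ordered and do not depend on $\mu$. Each is the unique solution of an indifference condition that is strictly monotone in the estimate and continuous in $(\kappa_s,\lambda)$. So the thresholds are continuous in these parameters.

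First let $\Theta=\theta>0$ be constant, and let $\delta\to\infty$. Then $\Gamma$ tends to $\mathbb E[X\mid|X|\ge t]$, which exceeds $t\tanh(\theta t)$. The limit of $\Gamma_h$ is a proper weighted average of this value and the mean manipulated report. The latter is at most $t\tanh(\theta t)$, since given the absolute values of all draws, the sign of $X$ has mean $\tanh(\theta|X|)$. Hence we can fix a finite $\delta$ at which $\Gamma_h<\Gamma$.

Now let $\kappa_s\to\infty$. Then $s\to t$, and $\Gamma_h$ tends to its fast-only value. For a constant $\Theta>0$ and $n\ge2$, that value exceeds $\Gamma$ (CPX, Theorem 2). So $\Gamma_h-\Gamma$ takes opposite signs at two values of $\kappa_s$.

Both signs persist for $\mu=\mathcal N(\theta,\sigma^2)$ with $\sigma$ small. By continuity, $\Gamma_h=\Gamma$ at some intermediate $\kappa_s$. Finally, $\Gamma>\theta$, because two-sided selection raises the mean of a normal estimate whose mean is positive (CPX, Proposition 1, applied to $\mathcal N(\theta,1+\sigma^2)$). ∎
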